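# A short proof of order selection consistency for regression-based hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of states of a regression-based hidden Markov model can be estimated by fitting too many states and fusing their coefficients with a SCAD penalty. Lin and Song showed that this estimator is consistent for the tuning parameter $\lambda_n=cn^{-1/4}\log n$, under regularity conditions and an assumed $O(n^{-1/4})$ rate for the fitted mixing measure. We give a short, self-contained proof based on a logarithmic bound for the likelihood ratio and one convexity inequality. The setting is theirs: independent and identically distributed subjects, a fixed number of visits, canonical generalized linear emissions with known dispersion, a compact coefficient set, and a known upper bound on the order. Under identifiability and integrability conditions implied by theirs, the global maximizer of the penalized likelihood almost surely has the correct order for all large $n$, provided that $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. Neither the rate assumption nor strong identifiability is used.

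*Keywords:* Convexity, Group-Sort-Fuse procedure, hidden Markov model, order selection, SCAD penalty.

*2020 MSC:* Primary 62M05, Secondary 62J07

## 1. Introduction

A hidden Markov model (HMM) explains longitudinal responses through an unobserved chain with finitely many states. In a regression-based HMM (RHMM), each state has its own vector of regression coefficients. The number of states, called the order, is seldom known. Estimating it is a nonregular problem, because the parameters of a model with too many states are not identifiable.

One approach fits a single large model and lets a penalty merge its redundant states. Chen and Khalili [4] introduced it for finite mixtures. They combined a penalty on small weights with the smoothly clipped absolute deviation (SCAD) penalty [8] on the gaps between sorted component parameters. Hung et al. [11] carried the method over to Gaussian HMMs. Manole and Khalili [13] treated multidimensional parameters through the Group-Sort-Fuse (GSF) procedure, and Lin and Song [12] adapted GSF to RHMMs. Dupont et al. [7] applied the approach to nonstationary chains.

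The consistency proofs closest to ours, those of [12, 13], depend on the local structure of overfitted mixtures. Both invoke second-order strong identifiability [3] and the theory of the overfitted likelihood ratio [6]. Manole and Khalili [13] also use inequalities between Hellinger and Wasserstein distances. Lin and Song [12] assume a convergence rate for the mixing measure, expand the densities to third order over all state paths, and estimate three power sums of the resulting ratios. In both papers the SCAD tuning parameter is of order $n^{-1/4}$ up to logarithms; see [10] for a recent account.

In this article we prove the main result of [12], their Theorem 2, without this local theory. The likelihood ratio is at most polynomial in $n$, so the fitted coefficients must form exactly one tight block near each true coefficient. If the spread within the blocks paid for its penalty, convexity would let us widen it and push the likelihood above that polynomial bound. For the global maximizer, and under conditions implied by those of [12], this gives almost sure consistency whenever $\sqrt{\log n/n}\ll\lambda_n\ll1$.

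The ingredients have earlier sources. Comparing an overfitted parameter with a fused one, and exploiting the flat part of SCAD, go back to [4]. Balancing the slope of the likelihood against $n\lambda_n$ is the sparsity argument of [8]. Lemma 1 adapts the volume argument of Blum and Kalai [1] for Cover's universal portfolios [5], and bounds by Bayes mixtures were used for HMM order estimation in [2, 9]. Lemma 2 is Wald's argument [15]. Bounding a slope by curvature and distance from the optimal value is standard in optimization [14]. Our contribution is to use that bound in place of the expansion of the overfitted likelihood.

Section 2 presents the model, the estimator and the results, and Section 3 discusses their scope. The conditions are listed in Appendix A, and complete proofs are given in Appendix B.

## 2. Regression-based Hidden Markov Model

### *2.1. Model Description*

We observe independent copies $(X_i,Y_i)$, $i\in\{1,\dots,n\}$, of $(X,Y)$. Here $X=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^d$, $Y=(y_1,\dots,y_T)$, and $T$ is fixed. In a state with coefficient $\gamma\in\Omega\subset\mathbb R^d$, the response has density

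$$f(y;x,\gamma)=\exp\{y\,x^\top\gamma-b(x^\top\gamma)+c(y)\},\tag{1}$$

where the dispersion equals one, as in [12]. The cumulant function $b$ is convex, and it is smooth in the interior of its domain. Hence (1) is a density for every $\gamma$ in the convex hull of $\Omega$, and $\log f$ is concave in $\gamma$.

A model with $K$ states has parameter $\Psi=(\pi,P,\boldsymbol\beta)$, consisting of an initial distribution, a transition matrix, and $\boldsymbol\beta=(\beta_1,\dots,\beta_K)\in\Omega^K$. We call the $\beta_j$ atoms. For a path $S\in\{1,\dots,K\}^T$, put

$$w_S=\pi_{S_1}\prod_{t=2}^TP_{S_{t-1}S_t},\qquad f_S(\boldsymbol\beta)=\prod_{t=1}^Tf(y_t;x_t,\beta_{S_t}).$$

The conditional density of $Y$ given $X$ and the log-likelihood are

$$F(\Psi)=\sum_Sw_Sf_S(\boldsymbol\beta),\qquad \ell_n(\Psi)=\sum_{i=1}^n\log F_i(\Psi),\tag{2}$$

where a subscript $i$ denotes evaluation at $(X_i,Y_i)$.

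The parameter space $\Theta$ may be either the set of all such $\Psi$ or its subset on which $\pi P=\pi$. Everything below holds for both choices. The true conditional density $F_0$ comes from a stationary chain with $K_0\le K$ states, parameters $\pi_0$ and $P_0$, and distinct atoms $\beta_{01},\dots,\beta_{0K_0}$.

### *2.2. Order Selection via the GSF Procedure*

Sort the atoms as in [12]. The first, $\beta_{(1)}$, has the largest Euclidean norm, and $\beta_{(k)}$ is the remaining atom nearest to $\beta_{(k-1)}$. Ties are broken by any fixed rule. The penalized log-likelihood is

$$\tilde\ell_n(\Psi)=\ell_n(\Psi)+C_K\sum_{k=1}^K\log\pi_k-nJ(\boldsymbol\beta),\qquad J(\boldsymbol\beta)=\sum_{k=2}^Kp_{\lambda_n}\big(\|\beta_{(k)}-\beta_{(k-1)}\|\big).\tag{3}$$

The constant $C_K\ge0$ is fixed, and its term is omitted when $C_K=0$. The SCAD penalty is defined by $p_\lambda(0)=0$ and $p_\lambda'(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$, with $a>2$ fixed. The estimator $\hat\Psi_n$ is a measurable global maximizer of (3) over $\Theta$, and $\hat K_n$ is the number of its distinct atoms.

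We need two facts about the penalty. First, $p_{\lambda_n}$ is concave and nondecreasing, with maximum $\bar p_n=(a+1)\lambda_n^2/2$ reached at $a\lambda_n$. Thus

$$p_{\lambda_n}(\theta)=\bar p_n\ \text{ for }\theta\ge a\lambda_n,\qquad p_{\lambda_n}(\theta)\ge\lambda_n\theta/2\ \text{ for }0\le\theta\le a\lambda_n.\tag{4}$$

Second, the sorting lists equal atoms consecutively, so

$$J(\boldsymbol\beta)\le(K_0-1)\bar p_n\quad\text{if }\boldsymbol\beta\text{ has at most }K_0\text{ distinct atoms}.\tag{5}$$

### *2.3. Asymptotic Properties of Order Selection*

**Theorem 1.** *Assume conditions C1–C4 of Appendix A. Let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. Then, with probability one, for all sufficiently large $n$, every global maximizer of $\tilde\ell_n$ has exactly $K_0$ distinct atoms.*

The next result is Theorem 2 of [12] with one hypothesis removed. We do not assume that the fitted mixing measure lies in an $O(n^{-1/4})$ neighborhood of the true one.

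**Theorem 2.** *Assume that the RHMM is identifiable and satisfies conditions A1–A6 and B1–B5 of [12]. If $\lambda_n=cn^{-1/4}\log n$ for some $c>0$, then $\Pr(\hat K_n=K_0)\to1$.*

Both theorems are proved in Appendix B.

**Remark 1.** Theorem 1 allows $C_K=0$. For the global maximizer, the penalty on $\pi$ is therefore unnecessary in the limit. An isolated redundant atom costs $n\bar p_n\gg\log n$ however small its weight, and the likelihood can gain only $O(\log n)$.

## 3. Discussion

The proof uses the sorting only through (5), and SCAD only through (4), (5) and $\bar p_n\asymp\lambda_n^2$. Theorem 1 therefore also holds for any sorting that keeps equal atoms adjacent, and for the minimax concave penalty.

Our results concern global maximizers, with $T$ and $K$ fixed and the dispersion known. They do not address local maxima returned by an algorithm or data-driven choices of $\lambda_n$. The intermediate Theorem 1 of [12], including its bound on $\sum_k\log\hat\pi_k$, is neither used nor reproved. We do not claim that the lower bound on $\lambda_n$ is optimal.

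## Appendix A: Identifiability and Regularity Conditions

Theorem 1 uses the following conditions.

**C1.** The set $\Omega$ is compact, and $f$ is continuous in $\gamma\in\Omega$. The true atoms are distinct interior points of $\Omega$, every $\pi_{0k}$ is positive, and $K_0\le K<\infty$.

**C2.** If $\Psi\in\Theta$ and $F(\Psi)=F_0$ almost surely, then every true atom is an atom of $\Psi$.

**C3.** For each path $S$, we have $E\sup_{\boldsymbol\beta\in\Omega^K}\log^+f_S(\boldsymbol\beta)<\infty$, and $E|\log f_S(\boldsymbol\beta)|<\infty$ for each $\boldsymbol\beta\in\Omega^K$.

**C4.** For some open set $N\subset\Omega$ containing the true atoms, the following variable is integrable:

$$V=\sum_{t=1}^T\sup_{\gamma\in N}b''(x_t^\top\gamma)\|x_t\|^2.$$

For Theorem 2, we recall the parts of the assumptions of [12] that we use. The mixing measure $G$ of $\Psi$ gives mass $w_S$ to $(\beta_{S_1},\dots,\beta_{S_T})$ for each path $S$, and $G_0$ is the true mixing measure.

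- *Identifiability.* If $F(\Psi)=F_0$ almost surely, then $G=G_0$.
- *A1–A3, A6, B5.* The true chain is ergodic, $\Omega$ is compact, $f$ is continuous in its coefficient, $K$ is finite, and the true atoms are interior points.
- *B1.* For each $\Psi$, both $\log F(\Psi)$ and $\log\{1+\sup_{\|\Psi'-\Psi\|\le\omega}F(\Psi')\}$ are integrable, the latter for some $\omega>0$.
- *B3 at $G=G_0$, and B4.* Near each support point of $G_0$, the ratio $\prod_tf(y_t;x_t,\gamma_t)/F_0$ has first partial derivatives that are Lipschitz in $(\gamma_1,\dots,\gamma_T)$, with a square-integrable Lipschitz constant. These derivatives are square-integrable at the support point.

## Appendix B: Proof of Theorems

We first write the true model with $K$ states. Choose a surjection $\sigma:\{1,\dots,K\}\to\{1,\dots,K_0\}$, let $\rho_j=1/\#\{l:\sigma(l)=\sigma(j)\}$, and set

$$\beta_j^*=\beta_{0\sigma(j)},\qquad\pi_j^*=\rho_j\pi_{0\sigma(j)},\qquad P^*_{lj}=\rho_j(P_0)_{\sigma(l)\sigma(j)}.$$

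Then $\Psi^*=(\pi^*,P^*,\boldsymbol\beta^*)$ satisfies $\pi^*P^*=\pi^*$ and $F(\Psi^*)=F_0$, and all $\pi_j^*$ are positive.

**Lemma 1.** *Under C1 and C3, there is a constant $A$ such that, almost surely, $\sup_\Theta\ell_n-\ell_n(\Psi^*)\le A\log n$ for all large $n$.*

**Proof.** Let $\Gamma$ be the compact convex set of all $(\pi,P,\boldsymbol\beta)$ whose atoms lie in the convex hull of $\Omega$. Let $D$ be its dimension and $\nu$ its uniform distribution. Each $F(\Psi)$ is a conditional density, so

$$Z_n=\int_\Gamma e^{\ell_n(\Psi)-\ell_n(\Psi^*)}\,d\nu(\Psi)$$

has mean one. By Markov's inequality and the Borel–Cantelli lemma, $Z_n\le n^2$ for all large $n$, almost surely.

Fix a $D$-dimensional cube $\Gamma'\subset\Gamma$ on which $\boldsymbol\beta\in\Omega^K$ and all entries of $\pi$ and $P$ are positive. The function $\phi_S=\log w_S+\log f_S$ is concave on $\Gamma$, so its minimum over $\Gamma'$ is attained at a vertex. By C3, there is therefore an integrable $M$ with $\phi_S(\Psi)-\phi_S(\Psi')\le M$ for all $S$, $\Psi\in\Theta$ and $\Psi'\in\Gamma'$. Concavity gives

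$$\phi_S\big((1-n^{-1})\Psi+n^{-1}\Psi'\big)\ge\phi_S(\Psi)-M/n.$$

Since $F=\sum_Se^{\phi_S}$, it follows that $\ell_n\ge\ell_n(\Psi)-n^{-1}\sum_iM_i$ throughout $(1-n^{-1})\Psi+n^{-1}\Gamma'$. This set has measure $n^{-D}\nu(\Gamma')$. Hence, for every $\Psi\in\Theta$,

$$\ell_n(\Psi)-\ell_n(\Psi^*)\le\log Z_n+D\log n-\log\nu(\Gamma')+n^{-1}\sum_{i=1}^nM_i.$$

The last term converges almost surely, so we may take $A=D+3$. □

**Lemma 2.** *Assume C1–C3 and let $\delta>0$. Let $\Theta_\delta$ be the set of $\Psi\in\Theta$ for which some true atom is at distance at least $\delta$ from every $\beta_j$. There is $\kappa>0$ such that, almost surely, $\sup_{\Theta_\delta}\ell_n\le\ell_n(\Psi^*)-\kappa n$ for all large $n$.*

**Proof.** The function $g_\Psi=\log\{F(\Psi)/F_0\}$ is continuous in $\Psi$. It has an integrable upper envelope by C3, because $F_0\ge\min_Sf_S(\boldsymbol\beta^*)$. For $\Psi\in\Theta_\delta$, Jensen's inequality and C2 give $Eg_\Psi<0$. By monotone convergence, $\Psi$ has a neighborhood $U$ in $\Theta$ with $E\sup_{\Psi'\in U}g_{\Psi'}<0$. Cover the compact set $\Theta_\delta$ by finitely many such neighborhoods and apply the strong law to each supremum. □

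**Proof of Theorem 1.** Choose $\delta>0$ so that the closed balls of radius $3\delta$ about the true atoms are disjoint and contained in $N$. Put $L=EV+1$. Fix a sample sequence for which the conclusions of Lemmas 1 and 2 hold and $\sum_iV_i\le nL$ for all large $n$. Such sequences have probability one. From now on $n$ is large, and all estimates are uniform in $\Psi$.

Let $\Psi=(\pi,P,\boldsymbol\beta)\in\Theta$ satisfy $\tilde\ell_n(\Psi)\ge\tilde\ell_n(\Psi^*)$, as every maximizer does. Since $\sum_k\log\pi_k\le0$ and (5) applies to $\boldsymbol\beta^*$,

$$n\{J(\boldsymbol\beta)-(K_0-1)\bar p_n\}\le\ell_n(\Psi)-\ell_n(\Psi^*)+C^*,\tag{6}$$

where $C^*=-C_K\sum_k\log\pi_k^*$ is a constant.

*Step 1: the atoms form $K_0$ tight blocks.* The left side of (6) is at least $-nK_0\bar p_n$, and $\bar p_n\to0$. By Lemma 2, every true atom is then within $\delta$ of some $\beta_j$.

Cut the sorted list $\beta_{(1)},\dots,\beta_{(K)}$ at every gap of length at least $a\lambda_n$. Let $m$ be the number of resulting blocks, and let $s$ be the total length of the uncut gaps. Each block has diameter at most $s\le Ka\lambda_n<\delta$. A block that comes within $\delta$ of a true atom thus lies within $2\delta$ of it. Different true atoms consequently have different blocks, and $m\ge K_0$.

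By (4), $J(\boldsymbol\beta)\ge(m-1)\bar p_n+\lambda_ns/2$. Substituting into (6) and using Lemma 1 gives

$$0\le n(m-K_0)\bar p_n+n\lambda_ns/2\le\ell_n(\Psi)-\ell_n(\Psi^*)+C^*\le A\log n+C^*.\tag{7}$$

Since $n\bar p_n/\log n\to\infty$, this forces $m=K_0$. So there is one block within $2\delta$ of each true atom, and there are no other blocks. From (7) and Lemma 1 we also obtain

$$s=O\Big(\frac{\log n}{n\lambda_n}\Big)=o(\lambda_n),\qquad\sup_\Theta\ell_n-\ell_n(\Psi)\le A\log n+C^*.\tag{8}$$

*Step 2: fusing the blocks improves the fit.* Suppose that $s>0$. Form $\tilde{\boldsymbol\beta}$ by replacing every atom with the first atom of its block. By (5) and the lower bound on $J(\boldsymbol\beta)$ above,

$$nJ(\boldsymbol\beta)-nJ(\tilde{\boldsymbol\beta})\ge n\lambda_ns/2.\tag{9}$$

We show that the loss in log-likelihood is smaller than this. Put $\boldsymbol u=(\boldsymbol\beta-\tilde{\boldsymbol\beta})/s$, so that $\|u_j\|\le1$ for all $j$, and define

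$$\psi(\tau)=\ell_n(\pi,P,\boldsymbol\beta+\tau\boldsymbol u),\qquad|\tau|\le\delta.$$

All atoms on this segment lie in $N$, so the segment lies in $\Theta$. The loss is $\psi(0)-\psi(-s)$. For every path $S$,

$$\frac{d^2}{d\tau^2}\log f_S(\boldsymbol\beta+\tau\boldsymbol u)=-\sum_{t=1}^Tb''\big(x_t^\top(\beta_{S_t}+\tau u_{S_t})\big)\,(x_t^\top u_{S_t})^2\ge-V.$$

Thus each $e^{V\tau^2/2}f_S$ is log-convex in $\tau$. Sums of log-convex functions are log-convex by Hölder's inequality, so $\log F+V\tau^2/2$ is convex. Summing over subjects shows that $\psi(\tau)+nL\tau^2/2$ is convex.

Compare the slopes of this function on $[-s,0]$ and $[0,r]$, where $r=\sqrt{\log n/n}=o(\lambda_n)$. Using (8), we get

$$\frac{\psi(0)-\psi(-s)}{s}\le\frac{\psi(r)-\psi(0)}{r}+\frac{nL(r+s)}{2}\le\frac{A\log n+C^*}{r}+\frac{nL(r+s)}{2}=o(n\lambda_n).$$

The loss is therefore strictly less than the saving in (9). The penalty on $\pi$ is finite and unchanged, so $\tilde\ell_n(\pi,P,\tilde{\boldsymbol\beta})>\tilde\ell_n(\Psi)$.

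A maximizer must consequently have $s=0$. Each of its $K_0$ blocks is then a single point, and these points lie in disjoint balls. □

**Remark 2.** The proof also shows that a maximizer exists for large $n$, although $J$ may be discontinuous. Consider the compact set of parameters having exactly one distinct atom in each closed ball of radius $2\delta$ about a true atom, and no other atoms. On this set $J$ is constant, so $\tilde\ell_n$ is upper semicontinuous and attains its maximum. The set contains $\Psi^*$, and every $\Psi\in\Theta$ is either worse than $\Psi^*$ or no better than its fused version, which also belongs to the set.

**Proof of Theorem 2.** The given $\lambda_n$ is admissible in Theorem 1, and almost sure convergence implies convergence in probability. It remains to derive C1–C4 from the assumptions recalled in Appendix A.

*C1 and C2.* Ergodicity gives $\pi_{0k}>0$, and the rest of C1 is assumed. The first marginal of $G_0$ charges every true atom, so $G=G_0$ implies the conclusion of C2.

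*C3.* If $\pi$ and all rows of $P$ are uniform, then $F(\Psi)\ge K^{-T}f_S(\boldsymbol\beta)$ for every $S$. By B1 and compactness, $W=\max_S\sup_{\boldsymbol\beta}\log^+f_S(\boldsymbol\beta)$ is therefore integrable. Applying B1 with all atoms equal to $\beta_k$ shows that $\log f_{(k,\dots,k)}(\boldsymbol\beta)$ is integrable.

Now let $S+j$ be the path obtained by adding $j$ modulo $K$ to every state of $S$. Then $\prod_{j=0}^{K-1}f_{S+j}=\prod_{k=1}^Kf_{(k,\dots,k)}$, which gives the integrable bounds

$$\sum_{k=1}^K\log f_{(k,\dots,k)}(\boldsymbol\beta)-(K-1)W\le\log f_S(\boldsymbol\beta)\le W.$$

*C4.* Fix a true state $k$, a time $t$ and a coordinate $l$. Since the chain is stationary and $\pi_{0k}>0$, some support point of $G_0$ has $t$th entry $\beta_{0k}$. Let $h(\gamma)$ be the product density at this point with that entry replaced by $\gamma$. Primes on $h$ and $\log h$ denote derivatives in the $l$th coordinate of $\gamma$.

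By B3 and B4, there is a square-integrable $Q$ such that $|h'|\le QF_0$ and $|h''|\le QF_0$ for all $\gamma$ near $\beta_{0k}$. Put $v=b''(x_t^\top\gamma)x_{tl}^2=-(\log h)''$. Then $vh^2=(h')^2-hh''$, so

$$\sqrt v\,h\le|h'|+\sqrt{h|h''|}\le h+2QF_0.$$

The quantity $v$ does not depend on $Y$, and $h$ and $F_0$ are conditional densities of $Y$. Integrating over $Y$ yields $\sqrt v\le1+2E(Q\mid X)$, simultaneously for all $\gamma$ near $\beta_{0k}$. The right side is square-integrable. Squaring and summing over the finitely many $k$, $t$ and $l$ proves C4. □
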